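# Safe Single-Trajectory Learning Control for Unknown Nonlinear Systems via Unknown Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based tube control of an unknown system usually requires a model, an error set and a metric on the whole constraint set. This paper shows that, for a fixed task, it is enough that the metric exists. We consider a differentially detectable plant with Lipschitz Jacobian, a known local stabilizer, and a repeated load of adjustable amplitude. Suppose that some robust control contraction metric of the plant certifies the task with a margin. We give an algorithm that learns to satisfy the constraints under the full load and to return the state to the target. It uses output measurements along one trajectory, never violates a constraint, and tolerates inverse-polynomially small adversarial noise. The learning time is polynomial in the problem constants, nearly linear in the number of inputs, and independent of the state dimension. In contrast, every method based on non-adaptive data, including Koopman regression on independent samples with any dictionary, needs exponentially many samples in the worst case. We also prove that linear dependence on the number of inputs and polynomial dependence on the curvature are unavoidable.

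## I. Introduction

Robust model predictive control (MPC) enforces constraints by keeping the true state in a tube around a nominal trajectory. For nonlinear systems, control contraction metrics (CCM) [3] and their robust versions (RCCM) supply the tube and its feedback law [4], [5]. Higuchi and Sato [1] apply this construction to unknown plants. They fit a bilinear Koopman predictor, validate an error set on independent samples, and compute an RCCM for the predictor. As they point out, the error set is certified under the sampling distribution and not along the closed loop. Their sequel [2] uses proportional error bounds, under an assumption on the projection error. Deterministic kernel bounds are also available, but they require data that fill the state space [6].

Other methods learn by interaction. Berkenkamp et al. [7] safely enlarge a region of attraction, using a given Lyapunov function and a discretized state space. Perdomo et al. [10] stabilize linear systems, and nonlinear systems locally, from a simulator. The closest work is that of Pfrommer et al. [8], who alternate between identifying local linear models and updating a trajectory and its gains. They use state measurements, resets and a controllability assumption, and obtain a stationary point of an unconstrained problem from a number of samples polynomial in the dimension. Such points are stabilizing under further structural conditions [9]. To our knowledge, no published method for plants with an unknown state-dependent CCM combines safety during learning, convergence to the target beyond the local regime, and a sample bound independent of the state dimension.

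The difficulty is that a smooth function of many variables cannot be learned on a ball from few samples. However, the contraction inequality holds along *every* admissible trajectory. At each such trajectory, it guarantees that two convex problems built from input-output data are feasible. One renews the feedback. The other raises the load slightly, using at most a proportional share of the constraint margin. Neither problem contains the metric.

This observation leads to three results.

1. For one repeated load of adjustable amplitude, a local stabilizer can be safely extended to a controller for the full load, in a time independent of the state dimension (Theorem 1). We assume an RCCM that certifies the task, detectability, a Lipschitz Jacobian and small noise.
2. With the one-step experiments of [1], chosen adaptively, no local stabilizer is needed. A Koopman predictor may supply the nominal trajectory, and its error then matters only on that trajectory (Corollary 1). Here the metric belongs to the plant, whereas in [1] it belongs to the predictor.
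3. The sample complexity becomes exponential without adaptivity, a fixed task, intermediate initial states, contraction for all inputs, or small noise (Theorem 2). It must also grow polynomially with the curvature (Theorem 3).

Several ingredients are established ideas: continuation [11], curricula over initial states [12], gradual closed-loop identification and redesign [13], and normalized coprime factors [14]. Incremental stabilizability is used without an explicit feedback in [15], and tubes along non-geodesic curves appear in [5]. The lower bounds use hidden directions [16] and nested scales [17].

Section II states the problem, Section III develops the method, and Section IV proves the lower bounds.

**Notation:** $\mathbb I_{[a,b]}=\{a,\dots,b\}$. The Euclidean norm and its induced norm are written $|\cdot|$, and $|x|_M=\sqrt{x^\top Mx}$. A matrix acting on finite sequences is *causal* if it is block lower triangular in time.

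## II. Preliminaries

### A. Problem Setup

Consider the plant
$$x^+=F(x,u)+d+w,\qquad y=Cx+w', \tag{1}$$
with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. The $C^1$ map $F$ and the matrix $C$ are unknown, with $F(0,0)=0$ and $|C|\le1$. The target is the origin. The errors satisfy $|w|,|w'|\le\varepsilon$ and may be chosen adversarially.

Write $z=(x,u)$, $S=\operatorname{diag}(C,I)$ and $DF=[A\ B]$. The constraint set is
$$\mathbb Z_{\rm safe}=\{z\mid h_j(Sz)\le0,\ j\in\mathbb I_{[1,n_h]}\}.$$
For $C=I$, these are general state and input constraints.

Time is divided into consecutive *episodes* of $T$ steps. Before each episode, the learner selects a *level* $s\in[0,1]$, and then
$$x_t=F(z_{t-1})+d_t(s)+w_t,\qquad t\in\mathbb I_{[0,T-1]}. \tag{2}$$
Here $z_{-1}$ is the last pair of the preceding episode, or $0$ for the first episode. Thus all episodes form one trajectory.

The *load* $d_t(s)=d_t(0)+se_t$ need not be known. It vanishes for $t>N$. For $t\ge1$, it lies in a set $\mathbb D$ containing $0$. A *nominal trajectory* $\bar z$ solves (2) with $s=0$, $w=0$ and $\bar z_{-1}=0$, and satisfies $\bar z_t=0$ for $t\ge N$.

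The basic case is $\bar z=0$ and $d(s)=se$: a plant at rest is exposed to a disturbance profile of adjustable amplitude. Regulation from $x(0)$ corresponds to $N=0$ and $e_0=x(0)$.

The learner knows $h_j$, $N$, $S\bar z$, and constants $\kappa,\beta,E\ge1$, $\rho\in(0,1)$ and $\eta\in(0,1]$ for which the assumptions below hold.

**Assumption 1.** On $\mathbb Z_{\rm safe}$, $|DF|\le\kappa$ and $DF$ is $\beta$-Lipschitz. Each $h_j$ is $1$-Lipschitz with $\beta$-Lipschitz gradient. Moreover, $\sum_t|e_t|^2\le E^2$.

### B. Contraction Metrics and Tubes

**Assumption 2.** There exist matrix functions $M(x),M_o(x),K(z),K_o(z)$ and $\rho_0\in[0,\rho]$ such that, for all $z\in\mathbb Z_{\rm safe}$ and $x^+\in F(z)+\mathbb D$,
$$(A+BK)^\top M(x^+)(A+BK)\preceq\rho_0^2M(x), \tag{3a}$$
$$(A-K_oC)^\top M_o(x^+)(A-K_oC)\preceq\rho^2M_o(x). \tag{3b}$$
Both metrics lie between $I$ and $\kappa^2I$, and $|[I;K]|,|K_o|\le\kappa$.

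Condition (3a) is the RCCM inequality of [1] for additive disturbances, with a gain that may depend on $u$. Condition (3b) expresses detectability. For $C=I$, it holds with $K_o=A$ and $M_o=I$. None of these functions is known to the learner.

Following [1], [4], define the tube radii and tightening constants by
$$\delta_{-1}=0,\quad \delta_t=\rho_0\delta_{t-1}+L_t,\qquad c_j=\sup_{z\in\mathbb Z_{\rm safe}}\left|\nabla h_j(Sz)^\top S[I;K(z)]M(x)^{-1/2}\right|.$$
Here $L_0=\sup_s|e_0|_{M(d_0(s))}$, and $L_t=\sup_{s,\,z\in\mathbb Z_{\rm safe}}|e_t|_{M(F(z)+d_t(s))}$ for $t\ge1$. The initial offset is therefore measured along a straight segment, whereas [1] uses a geodesic. The two agree for constant metrics.

**Assumption 3.** For some choice of the functions in Assumption 2,
$$h_j(S\bar z_t)+c_j\delta_t\le-\eta\qquad\text{for all }j\text{ and }t\in\mathbb I_{[0,N]}.$$

Since $\delta_t$ does not increase after time $N$, the known margins satisfy
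$$m_{jt}:=-h_j(S\bar z_t)-\eta\ \ge\ c_j\delta_t\ \ge\ 0\qquad\text{for all }t. \tag{4}$$

### C. Output Feedback

The *record* of an episode is $\zeta=(y_t,u_t)_{t<T}$. We use controllers of the form
$$Y(\zeta-\zeta^{\rm ref})=v, \tag{5}$$
where $Y$ is causal and $v\in\mathbb R^{n_uT}$ is an excitation. Define $\Phi(z)_0=x_0$ and $\Phi(z)_t=x_t-F(z_{t-1})$ for $t\ge1$, and set
$$J(z)=D\Phi(z),\qquad \mathcal A(z,Y)=\begin{bmatrix}J(z)\\YS\end{bmatrix}.$$
With its rows ordered by time, $\mathcal A$ is square and causal. It is invertible exactly when the coefficient of $u_t$ in row $t$ of (5) is invertible for every $t$. In that case, (5) determines $u_t$ from the measurements up to time $t$.

**Assumption 4.** For each $T$, a causal $Y^0$ is known such that the $(t,t')$ blocks of $Y^0$ and of $\mathcal A(\bar z,Y^0)^{-1}$ have norm at most $\kappa\rho^{t-t'}$.

This assumption concerns only the linearization at level $0$. For $\bar z=0$, a left coprime factorization of any linear controller that stabilizes this linearization provides $Y^0$, for suitable $\kappa$ and $\rho$.

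## III. Proposed Method

Assumptions 1–3 are in force throughout this section. Put
$$\sigma=\frac2{1+\rho},\quad \Gamma=\frac{2\kappa^2}{1-\rho},\quad b=24\kappa\Gamma^2,\quad g=40\kappa b\Gamma^2,\quad r=\frac{\eta}{4\beta g}.$$
Sequences carry the norm
$$\|a\|^2=\sum_t\omega_t^2|a_t|^2,\qquad \omega_t=\sigma^{\max(t-N,0)}.$$
Operator norms and adjoints refer to this norm. We have $|a_t|\le\|a\|$ and $\|e\|\le E$, and the one-step delay has norm at most $2$. By Young's convolution inequality, a causal matrix with blocks bounded by $c\rho^{t-t'}$ has norm at most $c/(1-\sigma\rho)\le2c/(1-\rho)$.

A sequence $z$ is *admissible at level $s$* if $\Phi(z)=d(s)$ and $h_j(Sz_t)\le-\eta/2$ for all $j,t$. A causal $Y$ is *$\gamma$-stabilizing at $z$* if $\|Y\|\le b$ and $\|\mathcal A(z,Y)^{-1}\|\le\gamma$. Under Assumption 4, $Y^0$ is $g$-stabilizing at $\bar z$.

### A. Consequences of Contraction

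The metrics enter the analysis only through the following proposition.

**Proposition 1.** Let $z$ be admissible and $J=J(z)$. There are causal matrices $R,O,\Pi$ such that:

1. $JR=I$, $\|R\|\le\Gamma$, and $\nabla h_j(Sz_t)^\top(SRe)_t\le m_{jt}$ for all $j,t$.
2. $OS$ is the identity on $\ker J$, and $\|O\|\le3\Gamma$.
3. $\Pi$ is a projection onto $S\ker J$, and $\|\Pi\|\le b/2$.

*Proof.* Evaluate all matrices along $z$. Define $(Ra)_t=(p_t,K_tp_t)$, where
$$p_0=a_0,\qquad p_t=(A+BK)_{t-1}p_{t-1}+a_t.$$
Then $JR=I$. By (3a), the blocks of $R$ are bounded by $\kappa^2\rho^{t-t'}$, so $\|R\|\le\Gamma$. For $a=e$, induction gives $|p_t|_{M(x_t)}\le\delta_t$. The first claim now follows from (4).

Define $O(y,u)=(\hat x,u)$ by
$$\hat x_0=0,\qquad \hat x_{t+1}=(A-K_oC)_t\hat x_t+K_{o,t}y_t+B_tu_t.$$
This observer reproduces the state of every element of $\ker J$. By (3b), $\|\hat x\|\le2\sqrt2\,\Gamma\|(y,u)\|$, which gives the second claim.

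Finally, $I-RJ$ projects onto $\ker J$. Its norm is at most $4\kappa\Gamma$, because $\|J\|\le3\kappa$. Take $\Pi=S(I-RJ)O$. ∎

### B. Feedback Design

Let $Y$ be $g$-stabilizing at an admissible $z$. The linearized response of the record to the excitation is
$$G=S\mathcal A(z,Y)^{-1}[0;I].$$
It has only $n_uT$ columns, whatever the state dimension. Given a causal estimate $\hat G$, compute a causal Cholesky factor $Q$ with $Q^*Q=\hat G^*\hat G$, and solve the semidefinite feasibility problem
$$\text{find a causal }Y'\text{ with}\quad\|Y'\|\le b,\qquad\|Y'\hat GQ^{-1}-I\|\le\tfrac14. \tag{6}$$
This step restores the stability margin, so the margin does not deteriorate over repeated updates.

**Proposition 2.** If $\|\hat G-G\|\le1/(8b^2)$, then (6) is feasible, and every solution is $g/(4\kappa)$-stabilizing at $z$.

*Proof.* We have $YG=I$ and $\operatorname{range}G=S\ker J$. Hence $GY\Pi=\Pi$, $\Pi G=G$, and $\|Gv\|\ge\|v\|/b$. Since $\|Qv\|=\|\hat Gv\|$, the matrix $Q$ is invertible and $\|Q^{-1}\|\le2b$.

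Consider $Y''=QY\Pi$. It is causal, satisfies $Y''G=Q$, and
$$\|Y''\|=\|\hat GY\Pi\|\le\left(1+\tfrac1{8b}\right)\|\Pi\|\le b.$$
Also, $\|Y''\hat GQ^{-1}-I\|=\|Y''(\hat G-G)Q^{-1}\|\le1/4$. Thus (6) is feasible.

For any solution $Y'$, the same estimate gives $\|Y'GQ^{-1}-I\|\le1/2$. Put
$$G'=GQ^{-1}(Y'GQ^{-1})^{-1}.$$
Then $Y'G'=I$, and $\|G'\|\le3$ because $\hat GQ^{-1}$ is an isometry. The range of $G'$ lies in $S\ker J$, so $JOG'=0$ and $SOG'=G'$. Therefore
$$(a,v)\mapsto Ra+OG'(v-Y'SRa)$$
is a right inverse, and hence the inverse, of $\mathcal A(z,Y')$. Its norm is at most $\Gamma+9\Gamma(1+b\Gamma)\le10b\Gamma^2=g/(4\kappa)$. ∎

We next pass from the linearization to the plant.

**Proposition 3.** Let $Y$ be $g$-stabilizing at an admissible $z^\circ$, and write $\mathcal A=\mathcal A(z^\circ,Y)$. For $\|(a,v)\|\le r/(2g)$, the equations
$$\Phi(z)=\Phi(z^\circ)+a,\qquad YS(z-z^\circ)=v$$
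have a unique solution. It stays in $\mathbb Z_{\rm safe}$, is $2g$-Lipschitz in $(a,v)$, and satisfies
$$\|z-z^\circ-\mathcal A^{-1}(a,v)\|\le4\beta g^3\|(a,v)\|^2.$$

*Proof.* The equations are a causal recursion, so the solution is unique. If $\|p\|\le r$, then $z^\circ+p$ stays in $\mathbb Z_{\rm safe}$. On this ball, the remainder
$$\mathcal E(p)=\Phi(z^\circ+p)-\Phi(z^\circ)-J(z^\circ)p$$
satisfies $\|D\mathcal E(p)\|\le2\beta\|p\|$ and $\|\mathcal E(p)\|\le\beta\|p\|^2$. Thus $p\mapsto\mathcal A^{-1}(a-\mathcal E(p),v)$ maps the ball into itself and is $1/2$-Lipschitz. Its fixed point is $z-z^\circ$, and it is $2g$-Lipschitz in $(a,v)$. The last claim follows from $\|\mathcal A^{-1}\mathcal E(p)\|\le g\beta\|p\|^2$. ∎

### C. Learning Framework

Set
$$H=18\beta g^3,\qquad N_s=\lceil10Hg^2E^2/\eta\rceil,\qquad\Delta=1/N_s,\qquad\tau=Hg^2E^2\Delta.$$
Let $T>N$ be the least integer such that
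$$\Omega:=\sigma^{T-1-N}\ge10\kappa g^4EN_s^2n_uT,$$
and put
$$q=\frac{\Delta}{\sqrt{n_uT}},\qquad\mu=\frac{q^2}{g^2},\qquad\varepsilon_0=\frac{\mu}{2b\Omega\sqrt T}.$$
These choices give
$$\tau\le\frac\eta{10},\qquad q\le gE\Delta\le\frac r{4g},\qquad\frac{5\kappa g^2E}{\Omega}\le\frac\mu2. \tag{7}$$
Furthermore, $T=N+O\big((1-\rho)^{-1}\log(n_u(N+1)N_s)\big)$. By minimality of $T$, $\Omega\le20\kappa g^4EN_s^2n_uT$. Hence $1/\varepsilon_0$ is polynomially bounded in $n_u,N,\kappa,\beta,E,1/\eta$ and $1/(1-\rho)$.

**Algorithm 1 (Safe continuation).** Start with $Y^0$ and $\zeta^0=S\bar z$. For $k=0,\dots,N_s-1$, put $s=k\Delta$ and use the controller $Y^k(\zeta-\zeta^k)=v$ as follows.

1. For each time $t$ and each input channel, let $v_i$ be the corresponding coordinate vector, scaled so that $\|v_i\|=1$. Run an episode at level $s$ with $v=qv_i$. Define $\hat Gv_i$ as $(\zeta-\zeta^k)/q$, with the entries before time $t$ set to zero.
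2. Run an episode at level $s+\Delta$ with $v=0$. Put $\hat f=(\zeta-\zeta^k)/\Delta$.
3. Find $v$ such that
$$\|v\|\le gE/2,\qquad\nabla h_j(\zeta_t^k)^\top(\hat f+\hat Gv)_t\le m_{jt}+2\tau\quad\text{for all }j,t. \tag{8}$$
4. Run an episode at level $s+\Delta$ with this $v$. Call its record $\zeta^{k+1}$.
5. Obtain $Y^{k+1}$ from (6).

The *learned controller* is $Y^{N_s}(\zeta-\zeta^{N_s})=0$. The *terminal controller* uses the restriction of $Y^0$ to the times $\mathbb I_{[N,T-1]}$, with zero reference and excitation. It is restarted every $T-N$ steps.

**Theorem 1.** Suppose Assumptions 1–4 hold and $\varepsilon\le\varepsilon_0$. Then the following statements hold for all error sequences.

1. Problems (6) and (8) are feasible at every stage, and the true trajectory stays in $\mathbb Z_{\rm safe}$ throughout learning.
2. Learning takes
$$N_s(n_uT+2)T=O\big(n_uT^2\beta E^2g^5/\eta\big)$$
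plant steps. This number, $\varepsilon_0$, and the sizes of (6) and (8) depend on $n_x$ only through the given constants and, for the sizes, the number of outputs.
3. The learned controller satisfies the constraints in any number of further episodes at level $1$. This remains true if $d_0(1)$ is displaced by at most $r/(4g)$.
4. If the load then stops and the terminal controller takes over, the constraints hold forever. During its $i$th period, $i=0,1,\dots$,
$$|z_t|\le\eta\,\big(4^{-i}+\varepsilon/\varepsilon_0\big).$$

*Proof.* We show by induction that there is an admissible $z^k$ at level $s=k\Delta$ such that $Y^k$ is $g$-stabilizing at $z^k$ and
$$h_j(Sz_t^k)\le h_j(S\bar z_t)+s(m_{jt}+\eta/2), \tag{9a}$$
$$\|z^k-\bar z\|\le4g^2Es,\qquad\|\zeta^k-Sz^k\|\le3g\mu. \tag{9b}$$
We also show that every episode starts with $|F(z_{-1})|\le\mu/2$. Initially, these claims hold with $z^0=\bar z$. Assume them at stage $k$, and write $Y=Y^k$ and $\mathcal A=\mathcal A(z^k,Y)$.

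*Step 1: one episode.* Consider an episode with load $d(s)+a$ and excitation $v$, where
$$\|(a,v)\|\le\lambda,\qquad q\le\lambda\le r/(4g).$$
Its true trajectory solves
$$\Phi(z)=\Phi(z^k)+a+n,\qquad YS(z-z^k)=v+Y(\zeta^k-Sz^k)-Yn'. \tag{10}$$
Here $n$ collects the process errors and $F(z_{-1})$, while $n'=\zeta-Sz$. The choice of $\varepsilon_0$ gives $\|n\|\le\mu$ and $\|n'\|\le\mu/b$.

The perturbation of $(a,v)$ in (10) has norm at most $2\mu+3bg\mu\le g^2\mu\le\lambda^2$. Proposition 3 therefore applies to data of norm at most $2\lambda$. The episode is safe, and
$$\|z-z^k\|\le4g\lambda,\qquad\|z-z^k-\mathcal A^{-1}(a,v)\|\le(16\beta g^3+g)\lambda^2. \tag{11}$$
Adding the errors of the two records gives
$$\|\zeta-\zeta^k-S\mathcal A^{-1}(a,v)\|\le H\lambda^2. \tag{12}$$

Let $z^{\rm id}$ solve (10) with $n=0$ and $n'=0$. It also satisfies (11). By Lipschitz dependence,
$$\|\zeta-Sz^{\rm id}\|\le2\sqrt2\,g\mu+\mu/b\le3g\mu. \tag{13}$$

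Finally, (9b) and (11) give $\|z-\bar z\|\le5g^2E$, so $|z_{T-1}|\le5g^2E/\Omega$. The ball of radius $\eta$ about the origin lies in $\mathbb Z_{\rm safe}$, and $|F(z)|\le\kappa|z|$ on it. By (7), $|F(z_{T-1})|\le\mu/2$, as required for the next episode.

*Step 2: feasibility.* Apply (12) with $\lambda=q$. Each column of $\hat G$ has error at most $Hq$. Setting early entries to zero does not increase this error, since $G$ is causal. Thus
$$\|\hat G-G\|\le H\Delta\le1/(8b^2),$$
and Proposition 2 applies.

Put $f=S\mathcal A^{-1}(e,0)$. With $\lambda=E\Delta$, (12) gives $\|\hat f-f\|\le HE^2\Delta$. Consequently,
$$\|(\hat f+\hat Gv)-(f+Gv)\|\le\tau\qquad\text{whenever }\|v\|\le gE/2. \tag{14}$$

Let $v^*=YSRe$, with $R$ from Proposition 1 at $z^k$. Then $\|v^*\|\le b\Gamma E\le gE/2$. Since $\mathcal ARe=(e,v^*)$, we have $f+Gv^*=SRe$, and hence
$$\nabla h_j(Sz^k_t)^\top(f+Gv^*)_t\le m_{jt}.$$
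Moving the gradient to $\zeta_t^k$ changes the left side by at most $3\beta g\mu\Gamma E\le\tau$. Together with (14), this shows that $v^*$ satisfies (8).

*Step 3: the update.* Let $v$ be any solution of (8). Step 1 applies to the episode in line 4, with $\lambda=gE\Delta$. Define $z^{k+1}=z^{\rm id}$ for this episode. Then $\Phi(z^{k+1})=d(s+\Delta)$, and (9b) at stage $k+1$ follows from (11) and (13).

Put $p=S(z_t^{k+1}-z_t^k)$. By (11) and (14),
$$|p|\le4g^2E\Delta,\qquad|p-\Delta(\hat f+\hat Gv)_t|\le2\tau\Delta.$$
Therefore,
$$\begin{aligned}h_j(Sz_t^{k+1})-h_j(Sz_t^k)&\le\nabla h_j(\zeta_t^k)^\top p+\beta(3g\mu+|p|)|p|\\&\le\Delta(m_{jt}+4\tau)+20\beta g^4E^2\Delta^2\\&\le\Delta(m_{jt}+5\tau).\end{aligned}$$
Since $5\tau\le\eta/2$, this proves (9a). By (4), the right side of (9a) is at most $-\eta/2$, so $z^{k+1}$ is admissible.

Moreover, $\|J(z^{k+1})-J(z^k)\|\le2\beta r\le1/(2g)$. The controller $Y^{k+1}$ is $g/4$-stabilizing at $z^k$, so a Neumann series shows that it is $g$-stabilizing at $z^{k+1}$.

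This completes the induction and proves statement 1. Statement 2 follows by counting episodes. Statement 3 is Step 1 at $k=N_s$, with $v=0$ and $\lambda=r/(4g)$.

*Step 4: convergence.* The closed-loop matrix of the terminal controller at the origin is the lower right block of $\mathcal A(\bar z,Y^0)$. Its inverse is the corresponding block of the inverse, and so has norm at most $g$. Proposition 3 thus holds on each period, with $z^\circ=0$.

Let $\alpha_i$ be $|F(z_{-1})|$ at the start of period $i$, and put $\chi=\mu\varepsilon/\varepsilon_0$. The data of that period have norm at most $\alpha_i+\chi$. As long as $\alpha_i\le\mu$, the period is safe and
$$\|z\|\le2g(\alpha_i+\chi),\qquad\alpha_{i+1}\le\frac{2g\kappa}{\Omega}(\alpha_i+\chi)\le\frac{\alpha_i+\chi}4.$$
By induction, $\alpha_i\le4^{-i}\mu/2+\chi/3\le\mu$. Statement 4 follows from $3g\mu\le\eta$. ∎

### D. Nominal Trajectories from Koopman Predictors

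A *one-step experiment* returns $F(z)+w$, with $|w|\le\varepsilon$, at a chosen $z\in\mathbb Z_{\rm safe}$. This is the type of data used in [1].

Let $\bar z_0,\dots,\bar z_N$, with $\bar z_N=0$, be a trajectory of any predictor, extended by zero. For an initial state $x(0)$, define
$$d_0(s)=\bar x_0+s(x(0)-\bar x_0),\qquad d_t(s)=(1-s)\big(\bar x_t-F(\bar z_{t-1})\big),\quad t\in\mathbb I_{[1,N]}. \tag{15}$$
At level $0$, the load cancels the prediction errors. At level $1$, (2) is the true plant started at $x(0)$.

**Corollary 1.** Let $C=I$ and $\varepsilon\le\varepsilon_0/2$. Suppose that (15) satisfies $d_t(s)\in\mathbb D$ for $t\ge1$, and that Assumptions 1–3 hold. Then at most $N+(N_s+T)(n_uT+2)T$ adaptive one-step experiments yield a controller under which the true trajectory from $x(0)$ satisfies the constraints forever. After $T$ steps, it obeys the bound in statement 4 of Theorem 1.

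*Proof.* Measure the $N$ prediction errors in (15). Each episode can then be simulated by at most $T$ experiments, with process errors at most $2\varepsilon$. The proof of Theorem 1 uses Assumption 4 only to obtain a $g$-stabilizing $Y^0$ at $\bar z$. We construct one by induction on the horizon.

For one sample, $Y=[0\ I]$ gives $\mathcal A=I$. Suppose $Y$ is $g$-stabilizing on the first $t$ samples. Run lines 1 and 5 of Algorithm 1 on that horizon, at level $0$ with reference $\bar z$. All the estimates above hold on shorter horizons, so the result is $g/(4\kappa)$-stabilizing. Append the row $u_t-\bar u_t=v_t$. The extended controller has norm at most $b$, and its closed-loop inverse has norm at most $(1+2\kappa)g/(4\kappa)+1\le g$. After $T-1$ extensions, Theorem 1 applies. ∎

**Remark 1.** The prediction errors in (15) may be much larger than $\varepsilon_0$. They need only fit in $\mathbb D$ and in the tube. No error bound is required away from the $N$ nominal points.

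## IV. Lower Bounds

A *regulation instance* has $C=I$, $N=0$, $\bar z=0$, $d_0(s)=sx(0)$, $\mathbb D=\{0\}$, $\varepsilon=0$, and constraints
$$h_1=\sqrt{1+|x|^2}-R_1,\qquad h_2=\sqrt{1+|u|^2}-R_2.$$
It satisfies Assumptions 1–4 with $\rho=1/2$, $\eta=1$ and the local controller $u=0$. The numbers $\kappa,\beta,E,R_1,R_2$ are bounded by a sufficiently large absolute constant.

A possibly randomized method with *budget* $N_q$ performs at most $N_q$ one-step experiments and then controls the plant causally from $x(0)$. It *succeeds* if the constraints always hold and $|x_t|\le1$ for some $t\le N_q$. One-step experiments can simulate episodes, so Theorem 1 gives success with $N_q=O(n_u\log^2(2n_u))$.

### A. Necessity of the Hypotheses

**Theorem 2.** There is an absolute $c>0$ such that a method succeeding with probability at least $2/3$ on all regulation instances, under the stated setting, must satisfy the following bounds.

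| | Setting | Dimensions | $N_q+2$ is at least |
|---|---|---|---|
| (a) | The experiments are chosen non-adaptively. | $n_u=1$ | $ce^{cn_x}$ |
| (b) | $x(0)$ is revealed after the experiments. | $n_u=1$ | $ce^{cn_x}$ |
| (c) | Experiments must follow trajectories from $x(0)$. | $n_x=n_u+2$ | $ce^{cn_u}$ |
| (d) | (3a) is required only on the graph of a smooth feedback, with $K$ its Jacobian. | $n_x=n_u+1$ | $ce^{cn_u}$ |
| (e) | No modification. | $n_x=1$ | $cn_u$ |
| (f) | Errors of size $\varepsilon\in(0,1]$ are allowed. | $n_x=1$ | $ce^{c\varepsilon^2n_u}$ |

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$. The spherical cap bound [18] states that
$$\Pr[\theta^\top p\ge t]\le e^{-kt^2/(2R^2)}\qquad\text{for }|p|\le R,\ t>0. \tag{16}$$
It suffices to bound the success probability for a random instance. Every plant below has dimension-free derivative bounds and $A(0,0)^2=0$. Thus Assumptions 1 and 4 hold. Assumption 3 holds when the unspecified radii are large absolute constants.

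(a) Let $x=(p,\xi)\in\mathbb R^k\times\mathbb R$, $x(0)=(0,2)$, $R_1=5$, and
$$p^+=\theta\xi/2,\qquad\xi^+=u+5\varsigma\psi(\theta^\top p),$$
where $\varsigma$ is an independent random sign. The gain that cancels the derivative of the last term gives (3a) with $M=I$. Also, $h_1(0)+c_1\delta_0\le-2$.

Except with probability $N_qe^{-k/200}$, all experiments have $\theta^\top p\le1/2$. Then neither the data nor $x_0,x_1$ depend on $\varsigma$. However, $\xi_2=u_1+5\varsigma$ violates $|\xi_2|<5$ for at least one sign. The success probability is at most $1/2+N_qe^{-k/200}$.

(b) Use the same plant with $p^+=0$, and take $x(0)=(2\theta,0)$. Run the method with every experiment answered by $(0,u)$. Its queries are then independent of $\theta$, and these answers are all correct except with probability $N_qe^{-k/200}$. Since $\xi_1=u_0+5\varsigma$, we conclude as in (a).

(c) Let $x=(p,\xi,\xi')$, $x(0)=(0,2,2)$, and
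$$p^+=u,\qquad\xi^+=\phi(p-\theta\xi'/2),\qquad\xi'^+=\xi,\qquad\phi(v)=2\psi(4|v|^2).$$
Put $v=p-\theta\xi'/2$. The differential feedback $\mathrm du=\theta\,\mathrm d\xi/2$ gives $\mathrm dv^+=0$. Hence a fixed multiple of the constant metric
$$16\max(1,\sup|\nabla\phi|^2)\,|\mathrm dv|^2+4\,\mathrm d\xi^2+\mathrm d\xi'^2$$
satisfies Assumption 2. On trajectories from $x(0)$, we have $\xi=\xi'=2$ until some input has $\theta^\top u>1/2$. Comparison with the plant $\xi^+=2$, together with (16), bounds the success probability by $2N_qe^{-k/(8R_2^2)}$.

(d) Let $x=(p,\xi)$, $x(0)=(0,2)$, and
$$p^+=u,\qquad\xi^+=2\psi(\xi)\big(1-\psi(\theta^\top p)\big).$$
Let $f$ be the closed-loop map under $u=\theta\psi(2\xi)$. If $\xi_0\ge1/2$, then $p_1=\theta$. Otherwise, $\xi_1=0$. In both cases $\xi_2=0$, so the third iterate $f^3$ vanishes. Consequently,
$$M=I+4Df^\top Df+16D(f^2)^\top D(f^2)$$
satisfies $Df^\top(M\circ f)Df=(M-I)/4$.

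On the other hand, the plant equals $(u,2\psi(\xi))$ wherever $\theta^\top p\le1/2$, and this map keeps $\xi=2$. The success probability is at most $2N_qe^{-k/(8R_1^2)}$.

(e) Let $x(0)=2$, $R_1=5$, and
$$x^+=2x\psi(x^2)+\theta^\top u.$$
A bounded gain parallel to $\theta$ cancels the state derivative, so (3a) holds with $M=1$. If $\theta^\top u_0\ge-1$ and $\theta^\top u_1\ge-1$, then $x_2\ge5$. Success therefore requires that the projection of $\theta$ onto the span of the first $N_q+2$ inputs has norm at least $1/R_2$.

Given the observed inner products, the remaining component of $\theta$ is rotationally invariant. Hence the expected squared norm of this projection is at most $(N_q+2)/k$. By Markov's inequality, the success probability is at most $R_2^2(N_q+2)/k$.

(f) In (e), let the error cancel $\theta^\top u$ whenever $|\theta^\top u|\le\varepsilon$. Comparison with the unactuated plant bounds the success probability by $2(N_q+2)e^{-k\varepsilon^2/(2R_2^2)}$. ∎

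For single-input plants, Theorem 1 and part (a) separate a constant number of adaptive samples from exponentially many independent ones. The latter bound holds for every dictionary, error estimate and controller design.

### B. Dependence on the Curvature

Algorithm 1 takes steps of size proportional to $1/\beta$. One might expect a multiscale method to reduce the cost to a power of $\log\beta$. The next theorem excludes this. Its instances use a gain $K$ that depends on $u$.

**Theorem 3.** There is an absolute $c>0$ with the following property. For every sufficiently large $\beta$, consider regulation instances with this curvature bound, $n_x=1$, a suitable $n_u=O(\log\beta)$, and all other constants absolute. Success with probability $2/3$ on all of them requires $N_q\ge\beta^c$.

*Proof.* We build a function that has no critical point in the input set and whose descent path must be discovered one segment at a time. The symbols introduced below are local to this proof.

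Fix $l\ge2$, and put $J=2^l$, $k=\lceil400\ln(4J^2)\rceil$, $n_u=k+1$ and $\Lambda=10^6$. Let $P\ge10^4$ be a large absolute constant. Take independent uniform unit vectors $\theta_1,\dots,\theta_J\in\mathbb R^k$, and define
$$e_j=(0.96,\,0.28\,\theta_j),\qquad r_j=P^{1+\nu(j)},$$
$$a_j=a_{j-1}+r_je_j,\qquad v_j=v_{j-1}-r_j-1.$$
Here $\nu(j)$ is the exponent of $2$ in $j$, and $a_0=0$, $v_0=0$, $r_0=\infty$.

Between two segments of equal length there is a longer one. In any consecutive block of segments with maximal length $\bar r$, at most $2^i$ have length $\bar rP^{-i}$. The block therefore has total length at most $2\bar r$.

Set $\ell_0(u)=|u|$. For $j\ge1$, let $\ell_j(u)$ be the maximum of
$$v_j+|u-a_j|,\qquad v_j+\Lambda(|u-a_j|-2r_j),$$
$$v_{j-1}-1+\Lambda\big(0.99|u-a_{j-1}|-e_j^\top(u-a_{j-1})\big).$$
Each $\ell_j$ is convex and $2\Lambda$-Lipschitz. Direct substitution gives
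$$\ell_j(a_{j-1})=v_{j-1}-1,\qquad\ell_j(u)=v_j+|u-a_j|\ \text{ if }|u-a_j|\le r_j/400. \tag{17}$$
Put $\phi_j=\min_{i\le j}\ell_i$ and $\phi=\phi_J$. Call $j$ *relevant at $u$* if $\ell_j(u)\le\phi(u)+1/4$.

*Step 1: where an index can be relevant.* We claim that
$$\phi_j(u)\le v_j+5000|u-a_j|. \tag{18}$$
Let $d=|u-a_j|$, and let $i\le j$ be the last index with $r_i\ge800d$. The segments $i+1,\dots,j$ have total length $\Sigma\le\min(1600d,2r_i/P)$. Thus (17) applies to $\ell_i$ and gives $\ell_i(u)\le v_j+3\Sigma+d$. This proves (18).

Define the cones
$$\mathcal C_j=\{u\ne a_{j-1}\mid e_j^\top(u-a_{j-1})\ge0.98|u-a_{j-1}|\}.$$
Let $j\ge1$ be relevant at $u$. Compare the second term of $\ell_j$ with (18), and the third with (18) for $j-1$. This gives
$$|u-a_j|\le3r_j,\qquad\text{and either }u\in\mathcal C_j\text{ or }|u-a_{j-1}|\le1. \tag{19}$$
In particular, an index $j\ge2$ is relevant only in $\mathcal C_j\cup\mathcal C_{j-1}$.

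*Step 2: a common descent direction.* If $|u-a_J|\ge1$, there is a point $p$ such that
$$|u-p|\ge\frac1{4\Lambda},\qquad\ell_i(p)\le\ell_i(u)-\tfrac12|u-p|\quad\text{for all relevant }i. \tag{20}$$
To see this, let $j$ be the largest relevant index. If it is the only one, take $p=a_j$. The second inequality is immediate. If the first failed, then $j<J$, and (17) would give $\ell_{j+1}(u)<v_j-1/2$. This contradicts the relevance of $j$.

Otherwise, take $p=a_{j-1}$ and $d=|u-p|$. Every $i<j$ satisfies
$$\ell_i(u)\ge v_i+|u-a_i|\ge v_{j-1}+d.$$
One such index is relevant, so $\ell_j(u)\ge v_{j-1}+d-1/4$. With (17), this gives $d\ge1/(4\Lambda)$. It also proves the second inequality of (20) for $j$, and the preceding display proves it for $j-1$.

Now let $i<j-1$ be relevant. Since $\ell_i\ge v_{j-1}+P$, (18) forces $d>1$. Hence $u\in\mathcal C_j$. Every positive combination of the segment directions is within $17^\circ$ of the first axis, and $u-p$ is within $29^\circ$ of it. Therefore
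$$|u-a_i|\ge|p-a_i|+d/2.$$
This settles $i=0$. For $i\ge1$, (19) gives $|p-a_i|\le3r_i$. Every segment advances the first coordinate by $0.96$ times its length, so none of the segments $i+1,\dots,j-1$ is longer than $r_i$. They are then all shorter, and $|p-a_i|\le2r_i/P$. By (17),
$$\ell_i(p)=v_i+|p-a_i|\le\ell_i(u)-d/2.$$

*Step 3: the plant.* Let $\tilde\phi(u)$ be the average of $\phi$ over the ball of radius $\varrho=1/(64\Lambda^2)$ about $u$. Its gradient is bounded by $2\Lambda$ and is $O(k)$-Lipschitz.

Any index that attains the minimum at a point $u'$ of this ball is relevant at $u$. By convexity and (20), for almost every such $u'$,
$$\nabla\phi(u')^\top(u-p)\ge\tfrac12|u-p|-4\Lambda\varrho\ge\tfrac14|u-p|.$$
Hence $|\nabla\tilde\phi(u)|\ge1/4$ whenever $|u-a_J|\ge1$.

With $R=4P^l$, define
$$x^+=2x\psi(x^2)+G(u),\qquad G(u)=\frac{\tilde\phi(Ru)-\tilde\phi(0)}R,$$
and take $x(0)=2$ and $R_1=5$. Wherever $|\nabla G|\ge1/4$, the gain $K=-A\nabla G/|\nabla G|^2$ cancels the state derivative, and its bound does not depend on $P$. Choose $R_2$ from this bound so that Assumption 3 holds with $M=1$. Then choose $P\ge10R_2$.

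Since $|a_J|\ge0.96P^{l+1}$, the gradient bound holds for all $|u|\le R_2$. We obtain a regulation instance with curvature $O(kR)=e^{O(l)}$.

*Step 4: counting experiments.* As in Theorem 2(e), success requires $G(u)<-1$ for one of the first $N_q+2$ inputs. We have $\tilde\phi(0)<0$ and $\phi_{J-1}\ge v_{J-1}\ge-R$. So $J$ must be relevant at $Ru$ for one of these inputs.

Suppose $N_q+4\le J$. Run the method with its $i$th input $u^{(i)}$ answered using $\phi_{i+1}$ in place of $\phi$. The constant $\tilde\phi(0)$ is unchanged, because no index $j\ge2$ is relevant at $0$. Then $u^{(i)}$ is independent of $\theta_{i+1},\dots,\theta_J$.

For $j>i$, condition on $\theta_1,\dots,\theta_{j-1}$ and on the randomness of the method. The event $Ru^{(i)}\in\mathcal C_j$ requires $\theta_j$ to have inner product at least $1/14$ with a fixed vector of norm at most one. By (16), some event of this kind occurs with probability at most $J^2e^{-k/392}\le1/4$.

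If none occurs, Step 1 shows that no index $j\ge i+2$ is relevant at $Ru^{(i)}$. All answers then agree with the true plant, and $J$ is never relevant. The method therefore fails with probability at least $3/4$.

Thus $N_q>2^l-4$. Taking $l$ to be a small multiple of $\log\beta$ completes the proof. ∎

## V. Conclusion

For a fixed task, an unknown contraction metric makes a smooth, detectable plant safely learnable from a local stabilizer, in a time independent of the state dimension. The guarantee is deterministic and concerns the true trajectory. Non-adaptive data cannot provide it with fewer than exponentially many samples, whatever the dictionary.

The method requires small noise and either an adjustable load or one-step experiments. Its constants are far too conservative for direct implementation. The dependence on the number of inputs is optimal up to logarithms, while the optimal exponents of the other parameters remain open.
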